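\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Round}{Round}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}
\title{Core-Stable Shared Autoencoders for\\ Hierarchical Multi-Task Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-task federated learning lets vehicles share one encoder while keeping their task heads local. However, it is not known whether a shared encoder can always be chosen so that no cluster of vehicles would rather leave and train its own. This paper answers that question without any assumption of task similarity. An encoder is called $k$-stable if, for every encoder of any width $r$, less than an $r/k$ fraction of the vehicles prefer the latter. Thus no cluster can improve all its members using its proportional share of $k$ latent dimensions. We prove that a $k$-stable encoder of width $k+O(\sqrt{k\log k})$ always exists for linear reconstruction of arbitrary non-IID data. The same holds for arbitrary regression tasks with a common input distribution, even among nonlinear encoders. The leading constant is optimal, and the width is independent of the numbers of vehicles, tasks, and input features. For linear encoders, an explicit reweighting protocol finds such an encoder, to any prescribed tolerance, under arbitrary cluster changes and unequal intermittent participation. For general convex task losses with condition number $\kappa$, a polynomial number of convex programs gives width $(1+o(1))\kappa\min\{\kappa,4\}k$. Conversely, unrestricted differences between input distributions can force width $2k-1$. Minimizing an average loss with bounded weight ratios can fail to give even $4$-stability, however wide the encoder is.
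\end{abstract}

\begin{IEEEkeywords}
Hierarchical federated learning, multi-task learning, shared representations, clustering, core stability.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{V}{ehicles} that learn together seldom need the same predictor. Multi-task federated learning (MTFL) therefore divides the model into a shared encoder and local task heads. HaghighiFard and Coleri~\cite{source} recently brought this architecture to multi-hop vehicular networks. To limit interference among tasks, their framework clusters vehicles by task affinity and weights their autoencoder updates by reliability. Its analysis bounds the gradient of a weighted average loss. However, even the global minimizer of that average can serve a large group of vehicles worse than a very small encoder of the group's own. The question behind both mechanisms is therefore left open: can one encoder be good enough that no cluster gains by separating, and which aggregation weights produce it?

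\subsection{Related Work}

MTFL methods exploit relations among tasks~\cite{smith}, and recovery guarantees for shared encoders typically assume that all tasks lie in a common low-dimensional subspace~\cite{collins}. When tasks conflict, they are split into groups that divide a resource budget~\cite{standley}. The stability of federations has been studied for estimation games~\cite{donahue} and for a single common model~\cite{chaudhury}. In the latter work, a departing coalition has its utilities multiplied by its population share. Here, the coalition's resource is scaled and its losses are compared without any discount.

This notion is the core of a public-goods economy~\cite{foley,fain}. For divisible goods with linear utilities and funding caps, a core outcome can be computed by convex programming~\cite{kroer}. For approval-based committees, the core was recently proved nonempty~\cite{becker}. These theorems do not apply to encoders, because the value of a subspace is not additive over the features that span it. The closest applicable results concern arbitrary monotone preferences over a finite pool of candidates. They lose a factor of $32$ in the budget~\cite{jiang}, since improved to $6.24$~\cite{songnguyen}, and do not provide an efficient search over subspaces. We reduce the factor to the optimal $1+o(1)$ for reconstruction and for regression on common inputs.

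Fair principal component analysis optimizes one aggregate of the group losses, such as their maximum or the Nash welfare~\cite{samadi,tantipongpipat,songfair}. Section~V shows that these two criteria do not give stability. Hardt and Moitra~\cite{hardt} use the Forster transform~\cite{forster} in studying the recovery of an $r$-dimensional subspace that contains more than an $r/d$ fraction of given points in $\mathbb{R}^d$. Our threshold has the same form, but applies to every subspace and to points at arbitrary distances from it.

\subsection{Main Contributions}

The contributions of this paper are the following.

\begin{itemize}
\item We prove that a $k$-stable encoder of width $\Gamma k+O(\Gamma\sqrt{k\log(2k)})$ exists, where $\Gamma=\kappa\min\{\kappa,4\}$ (Theorem~\ref{thm:main}). The main idea is a Nash bargaining problem whose disagreement point is learned together with the encoder. A log-determinant potential drives this process and certifies stability against all clusters at once.

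\item For $\kappa=1$, we give a closed-form weight update that needs only broadcasts and sums (Theorem~\ref{thm:protocol}). Its round count is independent of the number of vehicles and polylogarithmic in the input dimension. Unequal participation slows it down but does not weaken the guarantee.

\item We show that the leading constant $1$ is optimal for $\kappa=1$, and that a constant of at least $2$ is necessary when $\kappa$ is unrestricted (Theorem~\ref{thm:lower}). In regression, different targets therefore cost asymptotically no extra width, whereas different inputs can.
\end{itemize}

Several tools come from earlier work. The relaxation is a matrix perspective in the sense of~\cite{argyriou,bertsimas}, and the log-determinant is a standard surrogate for rank~\cite{fazel}. The rounding step is a Gaussian range finder~\cite{halko}, which we analyze with Gordon's inequality~\cite{gordon} and a fourth-moment argument as in~\cite{he}. The closed-form update is related to iterations for Forster scalings and Lewis weights~\cite{forster,cohen}.

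Section~II defines the model, and Section~III presents the algorithms. Section~IV proves their guarantees. Section~V gives lower bounds, comparisons, and consequences. Section~VI concludes.

\section{System Model}

We consider $N$ vehicles connected through cluster heads (CHs) to the Evolved Packet Core (EPC). The EPC broadcasts matrices, and relays and CHs add the messages that travel upward. Since only sums are used, the cluster partition and the hop counts may change arbitrarily between rounds. Vehicle $i$ has a fixed share $p_i>0$, with $\sum_ip_i=1$. Shares may be equal or may reflect previously earned reliability. For a set $S$ of vehicles, $p(S)=\sum_{i\in S}p_i$, and likewise for other vectors. Matrix norms and inner products are Frobenius.

The shared autoencoder maps an input $x\in\mathbb{R}^d$ to $z=U^\top x$ and reconstructs it as $Uz$, where $U$ has orthonormal columns. The input may be the output of any fixed feature map. We identify the encoder with $E=\range U$, call $\dim E$ its width, and write $\Pi_E$ for the orthogonal projector. Linear heads $\phi$ give the predictor $\Theta=U\phi$, whose columns lie in $E$. After fitting its heads, vehicle $i$ has loss
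\begin{equation}
\cL_i(E)=\min\{\ell_i(\Theta):\ \Theta\in\mathbb{R}^{d\times m_i},\ \range\Theta\subseteq E\}.
\end{equation}
The differentiable function $\ell_i$ may be an empirical or a population risk. It has condition number at most $\kappa$ if, for all $\Theta$ and $\Xi$,
\begin{equation}\label{eq:curv}
\|\Xi\|^2\le \ell_i(\Theta+\Xi)-\ell_i(\Theta)-\langle\nabla\ell_i(\Theta),\Xi\rangle\le\kappa\|\Xi\|^2 .
\end{equation}

This form includes a sum of task losses and reconstruction losses, as used in~\cite{source}. Each term receives its own block of columns. A block can be rescaled without changing $\cL_i$, so $\kappa$ is the largest condition number of an individual term. Ridge-regularized softmax heads have finite $\kappa$. For least-squares heads, $\kappa$ is the condition number of the input second-moment matrix, and it equals $1$ after whitening if that matrix is common to all vehicles. For any second-moment matrix $\Sigma$, the reconstruction loss is
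\[
\tr\big(\Sigma(I-\Pi_E)\big)=\min_{\range\Theta\subseteq E}\|\Theta-\Sigma^{1/2}\|^2 .
\]
Hence reconstruction has $\kappa=1$ however the data differ across vehicles.

\begin{definition}[Stability]
Let $k\ge1$ be an integer and $\zeta\ge0$. An encoder $E$ is $(k,\zeta)$-stable if every nonzero subspace $Q$ satisfies
\begin{equation}\label{eq:stable}
p\big(\{i:\ \cL_i(Q)<\cL_i(E)-\zeta\}\big)<\frac{\dim Q}{k}.
\end{equation}
It is $k$-stable if this holds with $\zeta=0$.
\end{definition}

Equivalently, no nonempty cluster $S$ has an encoder of width at most $kp(S)$ that improves each of its members by more than $\zeta$. The cluster may be chosen with full knowledge of all data, and may use unlimited computation. Note that $k$-stability is unaffected by rescaling individual losses.

\section{Stable Multi-Task Learning in Hierarchical Networks}

The method first finds a fractional encoder and then rounds it. It uses the parameters
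\begin{equation}\label{eq:param}
\begin{gathered}
B=(\sqrt k+2)^2,\qquad b_i=Bp_i,\qquad c=\frac1{\min\{\kappa,4\}},\qquad \Gamma=\frac{\kappa}{c},\\
K=\Big\lceil\Big(\sqrt{\Gamma(B+3)}+2+\sqrt{2\ln(1200B^2)}\Big)^2\Big\rceil
=\Gamma k+O\big(\Gamma\sqrt{k\ln(2k)}\big).
\end{gathered}
\end{equation}
If $d\le K$, the encoder $\mathbb{R}^d$ is $k$-stable and has width at most $K$. We therefore assume $d>K$ in Sections~III and~IV, and fix $\zeta\in(0,1]$.

\subsection{Fractional Encoders and Rounding}

A fractional encoder is a symmetric matrix in $\cP=\{P:0\preceq P\preceq I\}$. By~\eqref{eq:curv}, $h_i(\Theta)=\ell_i(\Theta)-\|\Theta\|^2$ is convex. Define
\begin{equation}\label{eq:V}
V_i(P)=\min_Z\big\{h_i(P^{1/2}Z)+\|Z\|^2\big\},\qquad
W_i(P)=V_i(P)+\frac{\zeta}{d}\tr(I-P).
\end{equation}
Each vehicle can evaluate these functions locally. We also write
\[
D_P=P+(I-P)/\kappa,\qquad \widetilde P=PD_P^{-1},
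\]
so that $\widetilde P\in\cP$ and $\widetilde P\preceq\kappa P$.

For $Y\in\cP$ with $\tr Y<K$, let $E_1=\ker(I-Y)$ and $G=Y(I-Y)^\dagger$, where $\dagger$ denotes the pseudoinverse. Draw a $d\times(K-\dim E_1)$ standard Gaussian matrix $\Omega$, and set
\[
\Round(Y)=E_1+\range(G^{1/2}\Omega).
\]
This encoder has width at most $K$.

\subsection{Bargaining Weights}

Algorithm~1 maintains a reference point $P\prec I$. The vehicles bargain for a fractional encoder $X$, measuring their gains from $P$:
\begin{equation}
\cB(P,X)=\sum_ib_i\ln\big(W_i(P)-W_i(X)\big)-c\tr X .
\end{equation}
The value is $-\infty$ if some gain is not positive. Each vehicle then receives a weight inversely proportional to its gain. The reference point is refitted by minimizing
\begin{equation}
J_\beta=f_\beta+H,\qquad f_\beta(P)=\sum_i\beta_iW_i(P),\qquad H(P)=-\ln\det(I-P).
\end{equation}
Both steps are convex programs, and their values and gradients are obtained from sums over vehicles.

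\begin{algorithm}[ht]
\caption{Bargaining with a Learned Reference Point}
$P\leftarrow0$\;
\While{true}{
Choose $X\in\arg\max_{\cP}\cB(P,\cdot)$\;
Each vehicle sets $\beta_i\leftarrow b_i/(W_i(P)-W_i(X))$\;
$P^+\leftarrow\arg\min_{\cP}J_\beta$\;
\lIf{$J_\beta(P)-J_\beta(P^+)\le1/d$}{\Return $\Round(\widetilde X)$}
$P\leftarrow P^+$\;
}
\end{algorithm}

\subsection{Hierarchical Procedure with Intermittent Participation}

If $\kappa=1$, then $\ell_i(\Theta)=o_i+\|\Theta-A_i\|^2$ for a constant $o_i$ and a matrix $A_i$. Therefore
\[
W_i(P)=o_i+\tr\big(M_i(I-P)\big),\qquad M_i=A_iA_i^\top+\frac{\zeta}{d}I .
\]
In this case the convex programs can be avoided. Put
\[
\eta=\frac1{3\sqrt k},\qquad q=\Big\lceil\frac1\eta\ln\frac d\eta\Big\rceil,\qquad w(\lambda)=\frac{\lambda^{q-1}}{1+\lambda^q}.
\]
In Algorithm~2, the EPC stores $C=\sum_i\beta_iM_i$. The score $\tau_i$ is a smoothed count of the leading eigendirections of $C$ attributable to vehicle $i$. A vehicle raises its weight when this count is below its entitlement $b_i$, and lowers it otherwise. A vehicle that is absent, or whose message is not delivered, keeps its weight. The CHs store nothing between rounds.

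\begin{algorithm}[ht]
\caption{Hierarchical Reweighting for $\kappa=1$}
Each vehicle registers once with $\beta_i=p_i$, and the EPC forms $C=\sum_i\beta_iM_i$\;
\For{each of $T$ communication rounds}{
The EPC broadcasts $w(C)$\;
Each participant computes $\tau_i=\beta_i\tr(M_iw(C))$ and $\beta_i'=\beta_i(b_i/\tau_i)^{1/(2q)}$\;
It sends $(\beta_i'-\beta_i)M_i$ and sets $\beta_i\leftarrow\beta_i'$\;
The CHs sum these messages, and the EPC adds the total to $C$\;
}
Take $C$ from the start of a uniformly random round, and set $X=C^q(I+C^q)^{-1}$\;
\Return $\Round(X)=\range(C^{q/2}\Omega)$\;
\end{algorithm}

\section{Convergence and Stability Analysis}

\subsubsection{Assumptions}

\textbf{Assumption 1 (Curvature and Scale):} Each $\ell_i$ is nonnegative, satisfies~\eqref{eq:curv}, and has $\ell_i(0)\le1$.

The last condition only fixes the unit of $\zeta$, since replacing $\ell_i(\Theta)$ by $s^{-2}\ell_i(s\Theta)$ preserves~\eqref{eq:curv}.

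\textbf{Assumption 2 (Participation, for Algorithm 2):} Conditionally on the past, each vehicle completes each round with probability at least $\rho>0$.

These probabilities may be unknown, unequal, and history-dependent. Participation may be arbitrarily correlated across vehicles.

\subsubsection{Auxiliary Bounds}

\begin{lemma}[Relaxation]\label{lem:relax}
We have $V_i(\Pi_E)=\cL_i(E)$. Let $V$ be $V_i$ or $W_i$. There is a continuous matrix function $A=A(P)$ such that, for all $P,P'\in\cP$ and all subspaces $E$,
\begin{align}
V(P')&\ge V(P)-\langle A,(P'-P)A\rangle,\label{eq:sub}\\
V(\Pi_E)&\le V(P)+\kappa\langle D_PA,(\widetilde P-\Pi_E)D_PA\rangle,\label{eq:up}\\
V\big(2P(I+P)^{-1}\big)&\le V(P)-\tfrac12\langle A,P(I-P)A\rangle.\label{eq:double}
\end{align}
In particular, $V$ is continuous, convex, and nonincreasing in the semidefinite order, with gradient $-AA^\top$ along feasible directions.
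\end{lemma}

\begin{IEEEproof}
For $P=\Pi_E$, the optimal $Z$ in~\eqref{eq:V} has range in $E$, which gives the first claim. The function $W_i$ is the relaxation of $\ell_i(\Theta)+\|\Theta'-\sqrt{\zeta/d}\,I\|^2$, which also satisfies~\eqref{eq:curv}. It thus suffices to treat $V_i$, and we drop the index.

The objective in~\eqref{eq:V} is strongly convex uniformly in $P$, so its minimizer $Z$ is unique and continuous in $P$. Put $A=-\frac12\nabla h(P^{1/2}Z)$. Optimality gives $Z=P^{1/2}A$ and $V(P)=h(PA)+\langle A,PA\rangle$. For any $Z'$, convexity of $h$ gives
\[
h(P'^{1/2}Z')+\|Z'\|^2\ge h(PA)-2\langle A,P'^{1/2}Z'-PA\rangle+\|Z'\|^2 .
\]
Minimizing both sides over $Z'$ proves~\eqref{eq:sub}. Thus $V$ is a supremum of nonincreasing affine functions. Applying~\eqref{eq:sub} at both $P$ and $P'$ gives continuity and the gradient.

Let $R=I-P$. Then $\nabla\ell(PA)=-2RA$ and $\ell(PA)=V(P)-\langle A,PRA\rangle$. Completing the square in the upper bound of~\eqref{eq:curv} yields
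\[
\ell(\Theta)\le V(P)-\langle A,RD_PA\rangle+\kappa\|\Theta-D_PA\|^2 .
\]
Since $RD_P=\kappa D_P(I-\widetilde P)D_P$, the choice $\Theta=\Pi_ED_PA$ proves~\eqref{eq:up}. For~\eqref{eq:double}, insert $Z'=(P(I+P)/2)^{1/2}A$ into~\eqref{eq:V} at $P'=2P(I+P)^{-1}$, noting that $P'^{1/2}Z'=PA$.
\end{IEEEproof}

The next lemma is the stability certificate. The positive parts allow it to ignore all vehicles outside a departing cluster.

\begin{lemma}[Total Gain from a Deviation]\label{lem:cert}
Let $\beta\ge0$, and let $P\in\cP$ satisfy $J_\beta(P)\le\min_{\cP}J_\beta+\epsilon$. Every subspace $Q$ of dimension $r$ satisfies
\[
\sum_i\beta_i\big(W_i(P)-W_i(\Pi_Q)\big)_+\le(\sqrt r+\sqrt\epsilon)^2 .
\]
\end{lemma}

\begin{IEEEproof}
Denote the left side by $\sigma$. Let $R=I-P\succ0$, let $\Pi$ be the orthogonal projector onto $R^{1/2}Q$, and put
\[
P_s=P+sR^{1/2}\Pi R^{1/2}=I-R^{1/2}(I-s\Pi)R^{1/2},\qquad 0\le s\le1 .
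\]
Then $P\preceq P_1\preceq I$. Moreover, $P_1$ fixes every vector of $Q$, so $P_1\succeq\Pi_Q$. Monotonicity gives $W_i(P_1)\le\min\{W_i(P),W_i(\Pi_Q)\}$, and convexity then gives $f_\beta(P_s)\le f_\beta(P)-s\sigma$. For $0<s<1$,
\[
H(P_s)-H(P)=-r\ln(1-s)\le\frac{rs}{1-s}.
\]
Since $J_\beta(P_s)\ge J_\beta(P)-\epsilon$, we obtain $\sigma\le r/(1-s)+\epsilon/s$. Take the infimum over $s$.
\end{IEEEproof}

For $P\in\cP$ with $P\prec I$, define the potential
\[
\Phi(P)=H(P)+\max_{X\in\cP}\cB(P,X).
\]
The maximum is attained, because $\cB(P,I)$ is finite and $\cB(P,\cdot)$ is upper semicontinuous on a compact set. Similarly, $J_\beta$ attains its minimum at some $P^+\prec I$. Hence Algorithm~1 is well defined.

\begin{lemma}[Potential Descent]\label{lem:descent}
In each iteration of Algorithm~1, $X$ minimizes $f_\beta+c\tr$ over $\cP$, and
\begin{equation}\label{eq:descent}
f_\beta(P)-f_\beta(X)=B,\qquad \Phi(P^+)-\Phi(P)\le J_\beta(P^+)-J_\beta(P).
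\end{equation}
Furthermore, $\Phi(0)\le B$ and $\inf\Phi\ge-B-1-B\ln(d/\zeta)$.
\end{lemma}

\begin{IEEEproof}
The gradients of $\cB(P,\cdot)$ and $-(f_\beta+c\tr)$ agree at $X$. First-order optimality and convexity give the first claim. The identity in~\eqref{eq:descent} follows from the definition of $\beta$.

Write $g_i=W_i(P)-W_i(X)$. Concavity of the logarithm gives $b_i\ln g\le b_i\ln g_i+\beta_ig-b_i$ for $g>0$. Hence, for any $X'\in\cP$,
\begin{align*}
\cB(P^+,X')&\le\sum_ib_i\ln g_i-B+f_\beta(P^+)-f_\beta(X')-c\tr X'\\
&\le\sum_ib_i\ln g_i-B+f_\beta(P^+)-f_\beta(X)-c\tr X\\
&=\cB(P,X)+f_\beta(P^+)-f_\beta(P).
\end{align*}
Maximizing over $X'$ and adding $H(P^+)$ proves~\eqref{eq:descent}.

Since $0\le W_i\le2$, we have $\Phi(0)\le B\ln2$. For the lower bound, let $\lambda$ be the smallest eigenvalue of $P$, and obtain $X'$ by raising one copy of it to $1$. Every gain is at least $\zeta(1-\lambda)/d$, and $c\tr X'\le\tr P+1$. The function $-\ln(1-x)-x$ is nonnegative and increasing on $[0,1)$, and $d\ge B$. Therefore $H(P)-\tr P\ge B(-\ln(1-\lambda)-1)$, and
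\[
\Phi(P)\ge H(P)-\tr P-1+B\ln\frac{\zeta(1-\lambda)}d\ge-B-1-B\ln\frac d\zeta .
\]
\end{IEEEproof}

\begin{lemma}[Fractional Width]\label{lem:width}
When Algorithm~1 stops, $c\tr X\le B+2$.
\end{lemma}

\begin{IEEEproof}
Let $R_+=I-P^+$ and $C=-\nabla f_\beta(P^+)$. If $M\succeq0$ has range in $E=\range P^+$, then $P^+-sM\in\cP$ for small $s>0$. Optimality of $P^+$ gives
\begin{equation}\label{eq:kkt}
\tr(CM)\ge\tr(R_+^{-1}M).
\end{equation}
Apply~\eqref{eq:up} at $P^+$ and sum with weights $\beta_i$. Using~\eqref{eq:kkt} with $M=\Pi_ER_+D_{P^+}$, we obtain
\[
f_\beta(\Pi_E)\le f_\beta(P^+)-\tr(CM)\le f_\beta(P^+)-\frac1\kappa\tr\Pi_E .
\]
Likewise, let $P'=2P^+(I+P^+)^{-1}$. Then~\eqref{eq:double} and~\eqref{eq:kkt} with $M=P^+R_+$ give
\[
f_\beta(P')\le f_\beta(P^+)-\tfrac12\tr P^+\le f_\beta(P^+)-\tfrac14\tr P' .
\]
Since $c$ equals $1/\kappa$ or $1/4$, the minimum of $f_\beta+c\tr$ is at most $f_\beta(P^+)$. Lemma~\ref{lem:descent} and $J_\beta(P^+)\le J_\beta(P)$ now imply
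\[
c\tr X\le B+f_\beta(P^+)-f_\beta(P)\le B+H(P)-H(P^+).
\]

Let $e^{-t_1},\dots,e^{-t_d}$ be the eigenvalues of $R_+^{-1/2}(I-P)R_+^{-1/2}$, and let $\bar t$ be the mean of the $t_j$. Then $H(P)-H(P^+)=d\bar t$. Convexity of $f_\beta$ and optimality of $P^+$ give $f_\beta(P)-f_\beta(P^+)\ge-\tr(R_+^{-1}(P-P^+))$. By the stopping rule and Jensen's inequality,
\[
\frac1d\ge J_\beta(P)-J_\beta(P^+)\ge\sum_j(t_j-1+e^{-t_j})\ge d(\bar t-1+e^{-\bar t}).
\]
The function $t-1+e^{-t}$ increases for $t\ge0$ and is at least $t^2/3$ on $[0,1]$. Thus $d\bar t\le\sqrt3<2$.
\end{IEEEproof}

Stability compares losses exactly, so rounding that increases every loss slightly would not suffice. The following lemma leaves most vehicles with no increase at all.

\begin{lemma}[Rounding Without Loss]\label{lem:round}
Let $Y\in\cP$, $t>0$, and $K\ge(\sqrt{\tr Y}+2+t)^2$. For every fixed matrix $A$ with $d$ rows, $E=\Round(Y)$ satisfies
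\[
\Pr\big[\langle A,(\Pi_E-Y)A\rangle<0\big]\le60e^{-t^2/2}.
\]
\end{lemma}

\begin{IEEEproof}
Both $\Pi_E$ and $Y$ are the identity on $E_1$, and $K-\dim E_1\ge(\sqrt{\tr Y-\dim E_1}+2+t)^2$. Restricting to $E_1^\perp$, we may assume $R=I-Y\succ0$.

We use Gordon's inequality~\cite{gordon}. For a nonempty closed set $\mathcal S$ of unit vectors and a standard Gaussian vector $g$, it gives
\begin{equation}\label{eq:gordon}
\mathbb{E}\min_{x\in\mathcal S}\|\Omega^\top x\|\ge\sqrt K-1-\mathbb{E}\max_{x\in\mathcal S}\langle g,x\rangle .
\end{equation}
The minimum is $1$-Lipschitz in $\Omega$. By Gaussian concentration, it vanishes with probability at most $e^{-t^2/2}$ whenever the right side is at least $t$.

First fix a vector $a\ne0$. Put $e=R^{1/2}a/\|R^{1/2}a\|$, and let $\mathcal S$ consist of the unit vectors of the form $Y^{1/2}(u+\alpha e)$ with $\|u\|\le1$ and $\alpha\in\mathbb{R}$. If $\Pi$ projects onto the span of $Y^{1/2}e$, every $x\in\mathcal S$ satisfies
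\[
\langle g,x\rangle\le\|\Pi g\|+\|Y^{1/2}(I-\Pi)g\| .
\]
The right side has expectation at most $1+\sqrt{\tr Y}$. Hence $\ker\Omega^\top$ meets $\mathcal S$ with probability at most $e^{-t^2/2}$.

Suppose $a^\top(\Pi_E-Y)a<0$. The unit vector $y$ along $a-\Pi_Ea$ is orthogonal to $E$ and satisfies $\langle y,a\rangle^2>a^\top Ra$. Put $z=R^{-1/2}y$ and $x=Y^{1/2}z=G^{1/2}y$. Then
\[
\Omega^\top x=0,\qquad \|z\|^2=1+\|x\|^2,\qquad \langle z,e\rangle^2>1 .
\]
The component of $z$ orthogonal to $e$ therefore has norm less than $\|x\|$. Thus $x\ne0$ and $x/\|x\|\in\mathcal S\cap\ker\Omega^\top$. We conclude that, for every fixed $a$,
\begin{equation}\label{eq:vector}
\Pr[a^\top(\Pi_E-Y)a<0]\le e^{-t^2/2}.
\end{equation}

Now take $a=A\xi$, where $\xi$ is an independent standard Gaussian vector. Condition on an $E$ for which $M=A^\top(\Pi_E-Y)A$ has negative trace. The centered variable $Z=\xi^\top M\xi-\tr M$ satisfies
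\[
\mathbb{E}Z^2=2\tr M^2>0,\qquad \mathbb{E}Z^4=12(\tr M^2)^2+48\tr M^4\le15(\mathbb{E}Z^2)^2 .
\]
The Cauchy--Schwarz and H\"older inequalities give
\[
\Pr[Z\le0]\ge\frac{(\mathbb{E}|Z|)^2}{4\,\mathbb{E}Z^2}\ge\frac{(\mathbb{E}Z^2)^2}{4\,\mathbb{E}Z^4}\ge\frac1{60}.
\]
When $Z\le0$, the event in~\eqref{eq:vector} occurs. Averaging~\eqref{eq:vector} over $\xi$ proves the lemma.
\end{IEEEproof}

Call $X\in\cP$ \emph{admissible} if $\tr\widetilde X\le\Gamma(B+3)$ and, for every subspace $Q$ of dimension $r\ge1$,
\begin{equation}\label{eq:adm}
b(S_Q)\le r\big(1+1/\sqrt k\big)^2,\qquad\text{where } S_Q=\{i:W_i(\Pi_Q)<W_i(X)\}.
\end{equation}

\begin{lemma}[Stability After Rounding]\label{lem:adm}
If $X$ is admissible, then $E=\Round(\widetilde X)$ is $(k,\zeta)$-stable with probability at least $0.95$.
\end{lemma}

\begin{IEEEproof}
Let $F=\{i:\cL_i(E)>V_i(X)\}$. Combine~\eqref{eq:up} at $X$ with Lemma~\ref{lem:round} for $t^2=2\ln(1200B^2)$. Each vehicle belongs to $F$ with probability at most $1/(20B^2)$. By Markov's inequality, $p(F)\le1/B^2$ with probability at least $0.95$. This event does not depend on $Q$, and we assume that it occurs.

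If $i\notin F$ and $\cL_i(Q)<\cL_i(E)-\zeta$, then $W_i(\Pi_Q)\le\cL_i(Q)+\zeta<V_i(X)\le W_i(X)$, so $i\in S_Q$. Since $(\sqrt k+1)^2\le B-5$, the left side of~\eqref{eq:stable} is at most
\[
p(S_Q)+p(F)\le\frac rk\cdot\frac{B-5}B+\frac1{B^2}<\frac rk .
\]
\end{IEEEproof}

\subsubsection{Main Results}

\begin{theorem}[Stable Shared Encoder]\label{thm:main}
Under Assumption~1, a $k$-stable encoder of width at most $K$ exists. Moreover, Algorithm~1 stops within $dB(3+\ln(d/\zeta))$ iterations and returns a $(k,\zeta)$-stable encoder of width at most $K$ with probability at least $0.95$.
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:descent}, each iteration but the last decreases $\Phi$ by more than $1/d$. The total decrease is at most $2B+1+B\ln(d/\zeta)$, which gives the iteration bound.

At termination, Lemma~\ref{lem:width} gives $\tr\widetilde X\le\kappa\tr X\le\Gamma(B+2)$. Lemma~\ref{lem:cert} with $\epsilon=1/d\le1/k$ gives
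\[
b(S_Q)=\sum_{i\in S_Q}\beta_i\big(W_i(P)-W_i(X)\big)
\le\sum_{i\in S_Q}\beta_i\big(W_i(P)-W_i(\Pi_Q)\big)\le r\big(1+1/\sqrt k\big)^2 .
\]
Thus $X$ is admissible, and Lemma~\ref{lem:adm} applies.

Finally, choose a $(k,1/n)$-stable encoder $E_n$ of width at most $K$ for each $n$. Along a subsequence, the projectors converge to some $\Pi_E$ of rank at most $K$. Fix $Q$. By continuity, $\cL_i(Q)<\cL_i(E)$ implies $\cL_i(Q)<\cL_i(E_n)-1/n$ for all large $n$ in the subsequence. There are finitely many vehicles, so $E$ satisfies~\eqref{eq:stable} with $\zeta=0$.
\end{IEEEproof}

\begin{theorem}[Hierarchical Protocol]\label{thm:protocol}
Suppose $\kappa=1$ and Assumptions~1 and~2 hold. With
\[
T=\Big\lceil\frac{360kq}{\rho}\Big(2+B\ln\frac d\zeta\Big)\Big\rceil
=O\Big(\frac{k^{5/2}}{\rho}\log d\,\log\frac d\zeta\Big)
\]
rounds, Algorithm~2 returns a $(k,\zeta)$-stable encoder of width $K=k+O(\sqrt{k\log(2k)})$ with probability at least $0.9$.
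\end{theorem}

\begin{IEEEproof}
\emph{Step 1: Concavity.} Write $\beta_i=e^{x_i}$ and $\psi(x)=q^{-1}\ln\det(I+C^q)$, so that $\nabla\psi=\tau$. For a direction $u$, put $C_1=\sum_iu_i\beta_iM_i$ and $C_2=\sum_iu_i^2\beta_iM_i$. In an eigenbasis of $C$, the standard formula for the derivative of a matrix function~\cite[Ch.~V]{bhatia} gives
\[
u^\top\nabla^2\psi\,u=\tr(w(C)C_2)+\sum_{j,l}\frac{w(\lambda_j)-w(\lambda_l)}{\lambda_j-\lambda_l}(C_1)_{jl}^2 ,
\]
where the quotient means $w'(\lambda_j)$ for equal eigenvalues. The function $w(\lambda)/\lambda^{q-1}$ is decreasing. For $\lambda_j\ge\lambda_l$, Bernoulli's inequality therefore bounds the quotient by $(q-1)w(\lambda_j)/\lambda_j\le(q-1)w(\lambda_j)/\lambda_l$. Hence the double sum is at most $2(q-1)\tr(w(C)C_1C^{-1}C_1)$. The matrix
\[
\begin{pmatrix}C&C_1\\C_1&C_2\end{pmatrix}=\sum_i\beta_i\begin{pmatrix}1&u_i\\u_i&u_i^2\end{pmatrix}\otimes M_i
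\]
is positive semidefinite, so $C_1C^{-1}C_1\preceq C_2$. Since $\tr(w(C)C_2)=\sum_i\tau_iu_i^2$, we obtain $\nabla^2\psi\preceq2q\diag(\tau)$. In the variables $y_i=\beta_i^{2q}$, the Hessian is congruent to $\nabla^2\psi-2q\diag(\tau)$. Thus $\psi$ is concave in $y$.

\emph{Step 2: Descent.} Define
\[
\Psi=\psi-\sum_ib_i\ln\frac{\beta_i}{p_i},\qquad
\Delta_i=b_i\ln\frac{b_i}{\tau_i}-b_i+\tau_i\ge\big(\sqrt{b_i}-\sqrt{\tau_i}\big)^2 .
\]
A participant multiplies $y_i$ by $b_i/\tau_i$. By concavity, a round with participant set $\mathcal A$ changes $\psi$ by at most $\sum_{i\in\mathcal A}(b_i-\tau_i)/(2q)$. It therefore decreases $\Psi$ by at least $\sum_{i\in\mathcal A}\Delta_i/(2q)$.

Initially, $\Psi\le\ln\det(I+C)\le\tr C\le2$. At any time, put $s=\sum_i\beta_i$. Since $C\succeq(s\zeta/d)I$ and $d\ge B$, we have $\psi\ge B\ln(s\zeta/d)$. Jensen's inequality gives $\sum_ib_i\ln(\beta_i/p_i)\le B\ln s$. Thus $\Psi\ge-B\ln(d/\zeta)$. By Assumption~2, the randomly selected round satisfies
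\[
\mathbb{E}\sum_i\Delta_i\le\frac{2q(2+B\ln(d/\zeta))}{\rho T}\le\frac{\eta^2}{20}.
\]
With probability at least $0.95$, we have $\sum_i\Delta_i\le\eta^2$. The triangle inequality then gives
\begin{equation}\label{eq:hell}
\big|\sqrt{b(S)}-\sqrt{\tau(S)}\big|\le\eta\quad\text{for every set }S .
\end{equation}

\emph{Step 3: Admissibility.} Assume~\eqref{eq:hell}. Then $\tr X=\sum_i\tau_i\le(\sqrt B+\eta)^2\le B+3$. Let $P=(I-C^{-1})_+$ be the positive part of $I-C^{-1}$. The gradient of $J_\beta$ at $P$ is $(I-C)_+$, which is positive semidefinite and orthogonal to $P$. Hence $P$ minimizes $J_\beta$. We claim that
\begin{equation}\label{eq:scalar}
X-P\succeq(1-\eta)w(C)-(1-\eta)^qC^{-1}.
\end{equation}
For an eigenvalue $\lambda$ of $C$, put $\pi=\lambda^q/(1+\lambda^q)$. We must show that $\lambda\pi-(\lambda-1)_+\ge(1-\eta)\pi-(1-\eta)^q$. If $\lambda<1-\eta$, the right side is negative. If $1-\eta\le\lambda\le1$, the inequality is immediate. If $\lambda>1$, the left side equals $\pi(1-(\lambda-1)\lambda^{-q})\ge\pi(1-1/q)\ge\pi(1-\eta)$.

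Lemma~\ref{lem:cert} with $\epsilon=0$ and~\eqref{eq:scalar} now give
\[
r\ge\sum_{i\in S_Q}\beta_i\tr\big(M_i(X-P)\big)\ge(1-\eta)\tau(S_Q)-d(1-\eta)^q\ge(1-\eta)\tau(S_Q)-\eta .
\]
Since $\eta\le1/3$, it follows that $\sqrt{\tau(S_Q)}\le(1+2\eta)\sqrt r$. By~\eqref{eq:hell}, $\sqrt{b(S_Q)}\le(1+3\eta)\sqrt r$, which is~\eqref{eq:adm}. Lemma~\ref{lem:adm} completes the proof.
\end{IEEEproof}

\textit{Convergence Remark:} The stationarity bound in~\cite{source} contains a term for the mismatch between effective and target weights. Theorem~\ref{thm:protocol} has no corresponding term, because every subset of participants decreases the same potential. Each CH sends one symmetric $d\times d$ matrix per round. Both theorems assume exact arithmetic, and Theorem~\ref{thm:main} counts exactly solved convex programs.

\section{Performance Evaluation}

The evaluation is analytical. We establish limits for all methods, compare with standard objectives, and derive two consequences.

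\subsection{Limits on the Width}

The proof of part~(b) below embeds preference rankings into regression problems. It then uses the cyclic rankings behind the factor-two lower bound for committees in~\cite{jiang}.

\begin{theorem}[Necessary Width]\label{thm:lower}
Let $k\ge2$.
(a) There is an instance with $\kappa=1$ in which every $k$-stable encoder has width at least $k$.
(b) There is a noiseless least-squares instance, with vehicle-dependent diagonal input covariances, in which every $k$-stable linear encoder has width at least $2k-1$.
\end{theorem}

\begin{IEEEproof}
For (a), take $k$ vehicles with equal shares and $\ell_i(\theta)=\|\theta-e_i\|^2$, where $e_i$ is the $i$th coordinate vector. A $k$-stable encoder must contain every $e_i$.

For (b), index both the vehicles and the coordinates by $\mathbb{Z}_{2k-1}\times\mathbb{Z}_{2k}$, and use equal shares. Thus $N=d=2k(2k-1)$. Vehicle $(u,v)$ ranks the coordinates $(u',v')$ in increasing lexicographic order of
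\[
\big((u'-u)\bmod(2k-1),\ (v'-v)\bmod2k\big).
\]
Its input coordinates are independent centered Gaussians. The coordinate $j$ in position $n$ of its ranking has variance $\sigma_j=d^{3n}$, and its target is $\sum_jx_j/\sigma_j$. The best multiple of a vector $\theta\ne0$ reduces its risk, relative to the zero predictor, by
\begin{equation}\label{eq:reduction}
\Big(\sum_j\theta_j\Big)^2\Big/\sum_j\sigma_j\theta_j^2 .
\end{equation}

Let $\dim E\le2k-2$. Enlarging an encoder preserves stability, so we may assume equality. In a basis matrix of $E$, choose a set $\mathcal I$ of $2k-2$ rows whose determinant has the largest absolute value. Cramer's rule gives $|\theta_j|\le\sum_{l\in\mathcal I}|\theta_l|$ for all $\theta\in E$ and all $j$. On $E$, the quantity~\eqref{eq:reduction} is therefore at most $d^2|\mathcal I|/\min_{l\in\mathcal I}\sigma_l$. On $e_j$, it equals $1/\sigma_j$. Since $|\mathcal I|<d$, a vehicle that ranks $j$ before all of $\mathcal I$ strictly prefers the span of $e_j$ to $E$.

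Group the coordinates by their first index. Some group $u-1$ contains no element of $\mathcal I$ while group $u$ contains at most one. Otherwise, every empty group would be followed by a group with at least two elements, forcing $|\mathcal I|\ge2k-1$. Choose $v$ so that group $u$ contains no element of $\mathcal I$ other than possibly $(u,v)$. Each vehicle $(u',v')$ with $u'\in\{u-1,u\}$ and $v'\ne v$ ranks $(u,v-1)$ before all of $\mathcal I$. These vehicles have total share $2(2k-1)/N=1/k$, which violates~\eqref{eq:stable}.
\end{IEEEproof}

\subsection{Comparison with Benchmark Objectives}

Under full participation, the reliability scores of~\cite{source} lie in $[\lambda_{\mathrm{freq}},1]$, where $\lambda_{\mathrm{freq}}$ is the coefficient of participation frequency. Their ratios are thus bounded when this coefficient is positive. The next result shows that no objective with bounded weight ratios guarantees stability.

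\begin{proposition}
For every $n\ge2$ and $\Lambda\ge1$, there is a reconstruction instance with two vehicles of equal share and unit input energy in which no $4$-stable encoder optimizes any of the following among encoders of width at most $n$: a weighted average loss with weight ratio at most $\Lambda$; the largest loss; or the Nash product $\prod_i(1-\cL_i)$.
\end{proposition}

\begin{IEEEproof}
Let $d=2n+2$ and $0<\epsilon<1/(2n\Lambda)$. Take the second-moment matrices
\[
\Sigma_1=(1-\epsilon)e_1e_1^\top+\epsilon e_2e_2^\top,\qquad
\Sigma_2=\frac1{2n}\sum_{j=3}^de_je_j^\top .
\]
A $4$-stable encoder must contain $e_1$ and $e_2$, since vehicle~1 is entitled to two dimensions. Its losses are therefore $0$ and at least $1/2+1/n$. The span of $e_1,e_3,\dots,e_{n+1}$ has losses $\epsilon$ and $1/2+1/(2n)$. It is strictly better under all three criteria, because $\Lambda\epsilon<1/(2n)$ and $(1-\epsilon)(n-1)>n-2$.
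\end{IEEEproof}

In contrast, Theorem~\ref{thm:main} gives a $4$-stable encoder whose width is an absolute constant on every reconstruction instance.

\subsection{Nonlinear Encoders and Aggregate Losses}

\begin{corollary}[Arbitrary Encoders]
Suppose all vehicles have the same input distribution $\nu$. Each has finitely many arbitrary square-integrable targets, and uses linear heads with squared loss. Allow every encoder whose coordinates lie in $L^2(\nu)$, both for sharing and for deviations. Then a $k$-stable encoder of width $k+O(\sqrt{k\log(2k)})$ exists.
\end{corollary}

\begin{IEEEproof}
Identify an encoder with the span of its coordinates in $L^2(\nu)$. Up to an additive constant, a vehicle's loss is the sum of the squared distances from its regression functions to that span. Apply Theorem~\ref{thm:main} with $\kappa=1$ in the finite-dimensional span $\mathcal V$ of all regression functions. Projecting a competing subspace onto $\mathcal V$ increases neither its dimension nor any of these distances. Hence stability within $\mathcal V$ implies stability in $L^2(\nu)$.
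\end{IEEEproof}

Stability also yields one encoder that is nearly optimal under all monotone penalties simultaneously. The proof uses the halving scheme familiar from bicriteria clustering~\cite{feldman}.

\begin{corollary}[All Monotone Penalties]
Under Assumption~1, let $r\ge1$ and $0<\delta<1/2$. There is an encoder $E$ of width $O(\Gamma r\delta^{-1}\log(2N))$ such that
\[
(1-2\delta)\sum_ig(\cL_i(E))\le\sum_ig(\cL_i(Q))
\]
for every $r$-dimensional $Q$ and every nonnegative nondecreasing function $g$.
\end{corollary}

\begin{IEEEproof}
Let $\mathcal N_1$ contain all vehicles. While $\mathcal N_j$ is nonempty, take an $\lceil r/\delta\rceil$-stable encoder $E_j$ for equal shares on $\mathcal N_j$. Let $\mathcal N_{j+1}$ consist of the $\lfloor|\mathcal N_j|/2\rfloor$ members with the largest losses under $E_j$. Put $E=\sum_jE_j$.

Fix a level $u$ for which $F=\{i:\cL_i(E)>u\}$ is nonempty, and take the last $j$ with $F\subseteq\mathcal N_j$. The set $F_j=\{i\in\mathcal N_j:\cL_i(E_j)>u\}$ contains $F$, and hence a vehicle outside $\mathcal N_{j+1}$. It therefore also contains $\mathcal N_{j+1}$, so $|F_j|\ge|\mathcal N_j|/2$. By stability, at most $2\delta|F_j|$ of its members prefer $Q$ to $E_j$. Consequently, at least $(1-2\delta)|F|$ vehicles have $\cL_i(Q)>u$. On the finitely many losses involved, $g$ is a nonnegative combination of indicators of intervals $(u,\infty)$. Summing over these levels proves the claim.
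\end{IEEEproof}

\section{Conclusion}

This paper showed that one shared encoder can withstand every cluster's proportional alternative. For reconstruction, and for regression on common inputs, the required width is asymptotically the smallest possible, whatever the tasks are. Suitable aggregation weights can be learned through a changing hierarchy with intermittent participation. For general convex losses, the width grows at most linearly with the condition number, and a factor of two can be unavoidable. Three questions remain open: whether width exactly $k$ suffices for $\kappa=1$, what the optimal dependence on $\kappa$ is, and whether the protocol can use messages of size $O(dk)$. The results do not address generalization from finite samples or the privacy of the transmitted matrices.

\end{document}
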